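# Counting Oracles Is Better than Wiring Them: Superquadratic Lower Bounds for AND/OR Ensembles and Monotone Majority Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble learned Bloom filters combine small learned oracles with backup filters through a tree of AND and OR gates. We ask whether such a tree can use weak oracles as efficiently as a counter of votes, which needs $O(\gamma^{-2})$ independent oracles of advantage $\gamma$. We prove that it cannot, even with unlimited depth, negations and reuse of oracles. With independent black-box oracles and a fixed false positive rate, saving one bit per key requires $\Omega(\gamma^{-2-c})$ oracle leaves, for an absolute constant $c>0$. The underlying theorem is that every De Morgan formula of size $L$ has first-level Fourier $\ell_1$ norm $O(L^\beta)$, for an absolute constant $\beta<1/2$. We deduce that the shrinkage exponent of monotone formulas is strictly greater than 2, and that **every monotone formula for the majority of $N$ bits has size $\Omega(N^{2+c})$**. To our knowledge, this is the first improvement for monotone majority formulas on the exponent in Khrapchenko's 1971 bound. All results are unconditional. The constant $c$ is small, and we do not compute it.

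## 1. Introduction

A Bloom filter (Bloom, 1970) stores a set of keys compactly by tolerating false positives. Without side information, a false positive rate (FPR) of $\epsilon$ costs about $\log_2(1/\epsilon)$ bits per key, however the filter is built (Carter et al., 1978).

Learned Bloom filters (Kraska et al., 2018; Mitzenmacher, 2018) avoid this cost by consulting a classifier, called an oracle, and storing the keys it rejects in a backup filter. Later designs route items by a numerical score (Vaidya et al., 2021; Sato & Matsui, 2025). Lin and Chen (2025) instead use many small binary oracles and ask how best to orchestrate them. With oracle answers $z_i$ and backup answers $a_i$, their designs ELBF and ELBF++ compute

$$\bigwedge_i (z_i\vee a_i)\qquad\text{and}\qquad \bigwedge_g\Big(a_g\vee\bigwedge_{i\in g}z_i\Big),$$

where the groups $g$ are disjoint. Both are AND/OR trees that use each oracle once.

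The promise of an ensemble is to turn weak oracles into a strong one. If independent oracles are each correct with probability $1/2+\gamma$, counting $O(\gamma^{-2})$ votes achieves this. A tree that uses each oracle once needs about $\gamma^{-3.27}$ leaves (Valiant, 1984; Boppana, 1989). However, a tree may feed one oracle into many branches. The branches then become correlated, and both the product formula of Lin and Chen and the argument of Boppana stop applying.

> **Q**: If oracles may be reused freely, can an AND/OR tree with $\gamma^{-2-o(1)}$ oracle leaves do the work of a counter?

In circuit complexity, distinguishing bias $1/2+\gamma$ from bias $1/2-\gamma$ is called the coin problem (Brody & Verbin, 2010). Strong lower bounds are known at constant depth (O'Donnell & Wimmer, 2007; Limaye et al., 2019). At unrestricted depth, the known bounds for this problem and two related ones stop at exponent 2.

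- Khrapchenko's method (1971) gives $\Omega(\gamma^{-2})$ for the coin problem, which leaves **Q** open.
- It gives $\Omega(N^2)$ for the majority of $N$ bits. Radhakrishnan's monotone threshold bound (1997) is also quadratic for majority, while Valiant's monotone formulas have size $O(N^{5.3})$.
- Håstad (1998) and Tal (2014) show that formulas shrink with exponent 2 under random restrictions. Paterson and Zwick (1993) conjectured exponent about $3.27$ for monotone formulas. Håstad, Razborov and Yao (1995) proved that exponent for read-once formulas.

We answer **Q** negatively and pass exponent 2 in all three problems. For an absolute constant $c>0$, we prove the following.

1. With independent black-box oracles and fixed $\epsilon$, a tree needs $\Omega(\gamma^{-2-c})$ oracle leaves to save one bit per key. Negations are allowed (Theorem 4.2).
2. A random restriction that keeps each variable with probability $p$ shrinks a monotone formula of size $L$ to expected monotone size $O(p^{2+c}L+1)$ (Theorem 5.1).
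3. Monotone formulas for majority have size $\Omega(N^{2+c})$ (Theorem 5.2).

The new step concerns the number $k$ of times a variable is reused. Khrapchenko bounds total influence by $\sqrt L$, and parity attains this by reading each variable about $\sqrt L$ times. We show that polynomial reuse is necessary: total influence is $O(kL^\theta)$ for an absolute $\theta<1/2$ (Theorem 3.2). Heavily reused variables are few, and few variables carry little information about a bias.

We borrow the cutting of formulas into pieces from Impagliazzo et al. (2012), and the use of polynomial degree under restrictions from Tal (2014).

## 2. Technical Preliminaries

This section defines the model and collects four known tools. Table 1 lists the main notation.

*Table 1.* Main notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of keys | $N$ | number of oracles (variables) |
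| $L$ | size of a tree | $k$ | bound on multiplicities |
| $M$ | bound on the size of a piece | $I(f)$ | total influence |
| $\mathcal R_p$ | random restriction | $L_+(f)$ | minimum monotone size |

### 2.1. Trees and Tree Filters

A *tree*, or De Morgan formula, has binary AND and OR gates. Its leaves are constants or literals of $z_1,\dots,z_N$, and its *size* is the number of literal leaves. Larger fan-in and internal negations can be removed without changing the size.

The *multiplicity* of a variable is the number of leaves that mention it. A tree is *read-$k$* if all multiplicities are at most $k$, and *monotone* if it has no negated literal.

An item is a pair $(u,z)$, where $u$ is an identifier and $z\in\{0,1\}^N$ lists the oracle answers. Identifiers have the same distribution for keys and non-keys, and are independent of $z$. The bits of $z$ are independent, with mean $1/2+\gamma$ for keys and $1/2-\gamma$ for non-keys. The $n$ keys are drawn independently.

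**Definition 2.1.** A *tree filter* with $L$ leaves and $b$ bits per key has a random seed, independent of the keys, and a memory of $bn$ bits, which may depend arbitrarily on the keys and the seed. For each fixed seed, memory and identifier, its answer is computed from $z$ by a tree of size at most $L$. Its FPR is the probability of accepting a fresh non-key.

The oracles are thus black boxes whose answers enter only through the tree. The backup structures may be arbitrary functions of the identifier, and even the wiring may depend on it. This covers ELBF, ELBF++ and their sandwiched variants.

### 2.2. Influence and Restrictions

For uniform $z$, let $\mathrm{Inf}_i(f)$ be the probability that flipping $z_i$ changes $f$. Put $I_W(f)=\sum_{i\in W}\mathrm{Inf}_i(f)$ and $I(f)=I_{[N]}(f)$. A tree of size $L$ has $I(f)\le\min\{L,N\}$.

Write $\hat f(S)$ for the Fourier coefficients of $2f-1$ in the basis $\prod_{i\in S}(2z_i-1)$, and $\deg f$ for the degree of this expansion. We have $\sum_S\hat f(S)^2=1$ and

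$$|\hat f(\{i\})|\le\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2 .$$

To *isolate* $W$ means to fix all other variables uniformly at random. The resulting function has expected total influence $I_W(f)$.

A restriction $\rho\sim\mathcal R_p$ independently leaves each variable free with probability $p$, and otherwise fixes it uniformly. It satisfies

$$\mathbb E\, I_W(f|_\rho)=p\,I_W(f).\tag{1}$$

### 2.3. Known Tools

Lemma 2.2 is a weak form of Boppana's bound. Lemma 2.3 is a version of the decomposition of Impagliazzo et al. Lemmas 2.4 and 2.5 are essentially from Tal. Appendix C proves all four in the forms stated here.

**Lemma 2.2.** *A read-once tree of size $L$ has total influence at most $L^{1/3}$.*

**Lemma 2.3.** *Let $L>M\ge1$ be integers. From a tree of size $L$, one can remove some gates so that at most $5L/M$ connected pieces remain. Each piece has at most $M$ literal leaves and at most one hole, that is, an input coming from a removed gate.*

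For a piece $P$, let $P^0$ and $P^1$ be the trees obtained by setting its hole to 0 and to 1. If there is no hole, both equal $P$. A piece is monotone in the value $y$ of its hole, so it computes

$$P^0\vee(y\wedge P^1).\tag{2}$$

We say that $P|_\rho$ *depends on* a variable if $P^0|_\rho$ or $P^1|_\rho$ does. Since (2) uses $y$ only once, we can rebuild every piece separately and restore the removed gates. The size of the result is the sum of the sizes of the rebuilt pieces.

**Lemma 2.4.** *There is an absolute $C_0\ge1$ such that, for every tree $g$ of size at most $M$ and every integer $d\ge0$,*

$$\Pr_{\rho\sim\mathcal R_p}[\deg(g|_\rho)\ge d]\le(C_0\,p\sqrt M)^d .$$

**Lemma 2.5.** *There is an absolute $a\ge1$ with the following property. A Boolean function of degree at most $d$ depends on at most $d4^d$ variables, each of influence at least $4^{-d}$. It has a tree of size at most $2^{ad}$ that mentions only those variables.*

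## 3. Trees with Limited Oracle Reuse

We bound total influence first for constant reuse, and then for any amount of reuse.

### 3.1. Constant Reuse

Cut a tree into pieces of size $M$, and restrict it with $p$ slightly below $M^{-1/2}$. Almost every piece then depends on a bounded number of variables.

A variable can survive in a piece in two ways. It may have occurred there only once, and Lemma 2.2 makes such survivors rare. Or it may have occurred there several times, and these occurrences can then be merged. Thus, apart from a small set of variables, all multiplicities halve. Appendix A turns this into an induction on $k$.

**Theorem 3.1.** *For every integer $k\ge1$ there is a constant $B_k$ such that every read-$k$ tree of size $L$ has total influence at most $B_kL^{0.45}$.*

### 3.2. Growing Reuse

That induction loses too much at each halving to make $B_k$ polynomial in $k$. We therefore repeat the argument, with Theorem 3.1 in place of Lemma 2.2.

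For large constant $M$, almost all survivors in a piece now have large multiplicity there. One restriction step then divides multiplicities by an arbitrarily large constant, while losing only a fixed constant against the $\sqrt L$ bound. This gives our main technical theorem, proved in Appendix B.

**Theorem 3.2.** *There are absolute constants $B$ and $\theta\in[0.4,0.5)$ such that, for every $k\ge1$, every read-$k$ tree of size $L$ has total influence at most $BkL^\theta$.*

## 4. Trees with Unlimited Oracle Reuse

### 4.1. Detecting a Bias

Let $f$ have a tree of size $L\ge1$, and let $k\ge1$ be a real threshold. At most $L/k$ variables have multiplicity above $k$. By Cauchy–Schwarz and Parseval, they contribute at most $\sqrt{L/k}$ to $\sum_i|\hat f(\{i\})|$.

Isolating the remaining variables gives a read-$k$ tree. By Theorem 3.2, they contribute at most $BkL^\theta$. Taking $k=L^{(1-2\theta)/3}$ proves the following.

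**Theorem 4.1.** *Let $\beta=(1+\theta)/3<1/2$. Every function computed by a tree of size at most $L$ satisfies*

$$\sum_i|\hat f(\{i\})|\le(B+1)L^\beta .$$

We now convert this into a bound for the coin problem, by a standard argument (see Agrawal, 2020). Let $\mu_f(q)$ be the acceptance probability on independent bits of mean $q$. Then $\mu_f'(1/2)=\sum_i\hat f(\{i\})$.

For $q\in[1/2,3/4]$, let $\tau$ independently fix each variable to 1 with probability $2q-1$. Then

$$\mu_f\big(2q-1+(2-2q)v\big)=\mathbb E_\tau\,\mu_{f|_\tau}(v).$$

Differentiate at $v=1/2$ and apply Theorem 4.1 to each $f|_\tau$. This gives $|\mu_f'(q)|\le2(B+1)L^\beta$. The case $q\in[1/4,1/2]$ is symmetric. Hence, for $\gamma\le1/4$,

$$|\mu_f(1/2+\gamma)-\mu_f(1/2-\gamma)|\le4(B+1)\gamma L^\beta.\tag{3}$$

A constant distinguishing advantage therefore requires $L=\Omega(\gamma^{-1/\beta})$, and $1/\beta>2$.

### 4.2. Space of Tree Filters

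Put $\alpha=\epsilon+4(B+1)\gamma L^\beta$. Fix a seed, and fix any memory content whose FPR is at most $\epsilon$. Averaging (3) over identifiers shows that a random key is accepted with probability at most $\alpha$. All $n$ keys are then accepted with probability at most $\alpha^n$.

As in Carter et al., take a union bound over the memory contents. A valid memory exists with probability at most $2^{bn}\alpha^n$, which proves the following.

**Theorem 4.2.** *In the model of Section 2.1, let $0<\gamma\le1/4$. Suppose that, with probability at least $1/2$, a tree filter with $L$ leaves accepts all keys and has FPR at most $\epsilon$. Then*

$$b\ \ge\ \log_2\frac1{\epsilon+4(B+1)\gamma L^\beta}-\frac1n .$$

*In particular, if $n\ge2$ and $b\le\log_2(1/\epsilon)-1$, then $L=\Omega\big((\epsilon/\gamma)^{1/\beta}\big)$.*

For comparison, fix $0<\delta\le\epsilon/2$ and count the votes of $\lceil\ln(1/\delta)/(2\gamma^2)\rceil$ oracles. Hoeffding's inequality bounds both error rates by $\delta$. A backup filter for the rejected keys then needs only $O(\delta\log(2/\epsilon))$ bits per key in expectation.

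So, for fixed $\epsilon$, a counter with $O(\gamma^{-2})$ inputs makes the backup space as small as we wish. A tree needs polynomially more leaves to save a single bit per key. This answers **Q**. The lower bound counts leaves, and does not bound the number of distinct oracles stored.

## 5. Extensions and Variants

### 5.1. Shrinkage of Monotone Formulas

For monotone $f$ we have $\mathrm{Inf}_i(f)=\hat f(\{i\})$, so Theorem 4.1 bounds total influence. We pass from influence to shrinkage, following the route used for read-once formulas by Håstad et al. (1995) and Tal (2014).

Put $\xi=1/2-\beta>0$. Given $p\in(0,1]$, set

$$M=\lfloor p^{-2/(1+\xi)}\rfloor,\qquad D=\lceil4/\xi\rceil .$$

Then $p\le M^{-(1+\xi)/2}$. Let $g$ be a monotone tree of size at most $M$, and draw $\rho\sim\mathcal R_p$. There are two cases.

- **$\deg(g|_\rho)\ge D$.** By Lemma 2.4, this has probability $O(M^{-2})$. We use the trivial bound $L_+(g|_\rho)\le M$.
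- **$\deg(g|_\rho)<D$.** By Lemma 2.5, $g|_\rho$ is a monotone function of $O(1)$ variables. It is either constant, with $L_+=0$, or has total influence at least $4^{-D}$. Thus $L_+(g|_\rho)=O(I(g|_\rho))$.

By (1) and Theorem 4.1,

$$\mathbb E\,L_+(g|_\rho)=O(M^{-1}+pM^\beta)=O(M^{-3\xi/2}).\tag{4}$$

Now take any monotone tree $f$ of size $L$. If $L\le M$, then (4) gives $\mathbb E\,L_+(f|_\rho)=O(1)$. Otherwise, cut it by Lemma 2.3, apply (4) to every $P^0$ and $P^1$, and rebuild by (2). The rebuilt tree is monotone and has expected size $O(LM^{-1-3\xi/2})$. Since $M\ge p^{-2/(1+\xi)}/2$, we obtain the following.

**Theorem 5.1.** *Let $\Gamma=(2+3\xi)/(1+\xi)>2$. For every monotone function $f$ and every $p\in(0,1]$,*

$$\mathbb E_{\rho\sim\mathcal R_p}\,L_+(f|_\rho)=O\big(p^\Gamma L_+(f)+1\big).$$

### 5.2. Monotone Formulas for Majority

Let $N$ be large and odd, and restrict $\mathrm{MAJ}_N$ with $p=N^{-1/2}$. Let $r$ be the number of free variables. Let $s$ be the number of fixed ones minus the number of fixed zeros.

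With probability $1-o(1)$ we have $\sqrt N/2\le r\le2\sqrt N$. Given any such $r$, the central limit theorem gives $|s|\le\sqrt N/4$ with probability $\Omega(1)$.

When both events hold, the restricted function tests whether at least $j=(r-s+1)/2$ of its $r$ inputs are 1. Both $j$ and $r-j+1$ are at least $r/4$. Khrapchenko (1971) showed that every tree for this threshold function has size at least $j(r-j+1)$, which here is at least $N/64$.

Theorem 5.1 now gives $N=O\big(N^{-\Gamma/2}L_+(\mathrm{MAJ}_N)+1\big)$. Since a circuit of fan-in two and depth $h$ unfolds into a tree of size at most $2^h$, we also get a depth bound.

**Theorem 5.2.** *Let $c=\Gamma/2-1>0$. For odd $N$, every monotone formula for $\mathrm{MAJ}_N$ has size $\Omega(N^{2+c})$. Every monotone circuit of fan-in two for it has depth at least $(2+c)\log_2N-O(1)$.*

### 5.3. Approximating Majority with Negations

Suppose $f$ agrees with $\mathrm{MAJ}_N$ on at least 90% of inputs, and put $Y=\sum_i(2z_i-1)$. By Cauchy–Schwarz,

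$$\sum_i\hat f(\{i\})=\mathbb E[(2f-1)Y]\ \ge\ \mathbb E|Y|-2\sqrt{0.1N}=\big(\sqrt{2/\pi}-\sqrt{0.4}-o(1)\big)\sqrt N .$$

The right side is $\Omega(\sqrt N)$, so Theorem 4.1 gives a superlinear bound. Khrapchenko's method gives a linear one.

**Corollary 5.3.** *Every De Morgan formula that agrees with $\mathrm{MAJ}_N$ on 90% of inputs has size $\Omega(N^{1/(2\beta)})$.*

## 6. Conclusion

Reusing oracles does not let an AND/OR ensemble match a counter. A tree can approach Khrapchenko's bound only by reading its variables polynomially many times, and it then has too few variables to detect a small bias. The same fact gives a superquadratic monotone formula bound for majority and a monotone shrinkage exponent above 2.

We do not reach the exponent conjectured by Paterson and Zwick. Our superquadratic bound for exact majority also does not extend to formulas with negations.

## A. Proof of Theorem 3.1

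*Proof.* Fix $N$. Let $B_k$ be the supremum of $I(f)/L^{0.45}$ over read-$k$ trees $f$ on $N$ variables, of any size $L\ge1$. It is finite, since $I(f)\le N$. We bound it independently of $N$, by induction on $k$. Lemma 2.2 gives $B_1\le1$.

Let $k\ge2$, and let $M$ be a large integer depending only on $k$. Put

$$p=M^{-0.51},\qquad D=400,\qquad t=2D4^D .$$

Let $f$ be a read-$k$ tree of size $L$. If $L\le M$, then $I(f)\le M$. Otherwise, cut $f$ by Lemma 2.3 and draw $\rho\sim\mathcal R_p$.

Call a piece $P$ *good* if both $P^0|_\rho$ and $P^1|_\rho$ have degree below $D$, and *bad* otherwise. By Lemma 2.5, a good restricted piece depends on at most $t$ variables. By Lemma 2.4, for large $M$,

$$\Pr[P\text{ is bad}]\le2(C_0M^{-0.01})^{400}\le2M^{-2}.$$

*Mark* a free variable if at least one of the following holds:

- (i) it occurs in a bad piece;
- (ii) it occurs exactly once in some good piece $P$, and $P|_\rho$ depends on it.

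Let $W$ be the set of marked variables.

**Marked variables.** Fix a piece $P$, and let $U$ be the set of variables occurring exactly once in it. Isolating $U$ makes $P^0$ and $P^1$ read-once. Lemma 2.2 and (1) therefore give

$$\mathbb E\big[I_U(P^0|_\rho)+I_U(P^1|_\rho)\big]\le2pM^{1/3}.$$

Each variable marked by rule (ii) in $P$ contributes at least $4^{-D}$ to the quantity in brackets. Summing both rules over all pieces,

$$\mathbb E|W|\le\frac{5L}M\Big(M\cdot2M^{-2}+4^D\cdot2pM^{1/3}\Big)=O(LM^{-1.17}).$$

For each fixed $\rho$, isolating $W$ in $f|_\rho$ gives a read-$k$ tree of size at most $k|W|$. By Jensen's inequality,

$$\mathbb E\,I_W(f|_\rho)\le B_k\big(k\,\mathbb E|W|\big)^{0.45}\le\frac p2B_kL^{0.45}.\tag{5}$$

The last step holds once $M$ is large in terms of $k$, because $1.17\cdot0.45>0.51$.

**Unmarked variables.** Fix $\rho$. If $P|_\rho$ depends on an unmarked variable, then $P$ is good and contains that variable at least twice. So at most $\lfloor k/2\rfloor$ restricted pieces depend on each unmarked variable.

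Join two unmarked free variables if some restricted piece depends on both. This graph has maximum degree below $tk$, so it has a proper coloring with $tk$ colors.

Isolate one color class. Each piece now depends on at most one variable. For each value of that variable, the piece outputs $0$, $1$, or the value $y$ of its hole. The piece therefore equals one of

$$0,\quad1,\quad y,\quad\ell,\quad y\wedge\ell,\quad y\vee\ell,$$

where $\ell$ is a literal of that variable. Substituting these expressions gives a read-$\lfloor k/2\rfloor$ tree of size at most $5L/M\le L$. Summing over the colors, the unmarked variables have total influence at most

$$tk\,B_{\lfloor k/2\rfloor}L^{0.45}.\tag{6}$$

**Conclusion.** By (1), $pI(f)$ is at most the sum of (5) and (6). Including the case $L\le M$, we get

$$B_k\le\max\Big\{M,\ \frac{B_k}2+\frac{tk}pB_{\lfloor k/2\rfloor}\Big\}.$$

Since $B_k$ is finite, $B_k\le\max\{M,\,2tkB_{\lfloor k/2\rfloor}/p\}$. By induction, this is bounded independently of $N$. $\square$

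## B. Proof of Theorem 3.2

*Proof.* Let $C_1=2^{12a+1}C_0$. For an integer $M\ge2^{10}$, to be chosen as an absolute constant, put

$$p=\frac1{C_1\sqrt M},\qquad\theta=\frac12-\frac1{\log_2M}.$$

Thus $0.4\le\theta<0.5$ and $M^{1/2-\theta}=2$.

**Step 1: rebuilding one piece.** Let $P$ be a piece with at most $M$ literal leaves, and let $m_{P,i}$ be the multiplicity of variable $i$ in $P$. Draw $\rho\sim\mathcal R_p$, and let $d_P$ be the larger of the degrees of $P^0|_\rho$ and $P^1|_\rho$.

Rebuild $P|_\rho$ using (2) and Lemma 2.5. The new piece has $X_P\le2\cdot2^{ad_P}$ literal leaves, and mentions only variables on which $P|_\rho$ depends.

Lemma 2.4 gives $\Pr[d_P\ge d]\le2\cdot2^{-(12a+1)d}$. Hence

$$\mathbb E X_P^{12}\le2^{13}\sum_{d\ge0}2^{-d}=2^{14},\qquad\mathbb E X_P^6\le2^7,\qquad\mathbb E X_P\le3.\tag{7}$$

Give each new leaf $\lambda$ of variable $i$ the weight $w_\lambda=m_{P,i}/X_P>0$. Define

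$$Z_P=\sum_\lambda w_\lambda^{-5},\qquad\delta(M)=\sup_P\mathbb E Z_P .$$

The sum is over the literal leaves of the new piece. The supremum is over all pieces with at most $M$ literal leaves.

**Step 2: $\delta(M)\to0$ as $M\to\infty$.** Fix an integer $\kappa\ge1$. Let $U=\{i:m_{P,i}\le\kappa\}$, and let $\mathcal E$ be the event that $P|_\rho$ depends on a variable in $U$.

Isolating $U$ makes $P^0$ and $P^1$ read-$\kappa$. By Theorem 3.1 and (1),

$$\mathbb E\big[I_U(P^0|_\rho)+I_U(P^1|_\rho)\big]\le2pB_\kappa M^{0.45}\le2B_\kappa M^{-0.05}.$$

If $\mathcal E$ holds and $d_P<d$, the quantity in brackets is at least $4^{-d}$. So, for every $d$,

$$\Pr[\mathcal E]\le2\cdot2^{-d}+2\cdot4^dB_\kappa M^{-0.05}.$$

Let $M\to\infty$, and then $d\to\infty$. This shows that $\Pr[\mathcal E]\to0$ uniformly in $P$.

We also have $Z_P\le X_P^6(\kappa^{-5}+\mathbf 1_{\mathcal E})$. By (7) and Cauchy–Schwarz,

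$$\mathbb E Z_P\le2^7\big(\kappa^{-5}+\sqrt{\Pr[\mathcal E]}\big).$$

Thus $\limsup_M\delta(M)\le2^7\kappa^{-5}$ for every $\kappa$, which proves the claim.

Now put $\eta=1/(32C_1)$, and fix $M$ so large that $\delta=\delta(M)$ satisfies

$$(5\delta)^{0.4}\le\eta^3.\tag{8}$$

**Step 3: multiplicities in the rebuilt tree.** Fix $N$. Let $B$ be the supremum of $I(f)/(kL^\theta)$ over real $k\ge1$ and read-$k$ trees $f$ on $N$ variables, of any size $L\ge1$. Then $B\le N$ is finite. It suffices to prove $B\le M$.

Let $f$ be such a tree. If $L\le M$, its ratio is at most $M$. Otherwise, cut $f$ by Lemma 2.3, draw $\rho\sim\mathcal R_p$, and rebuild every piece as in Step 1. The resulting tree $f'$ computes $f|_\rho$.

Its size is $L'=\sum_PX_P$. Put $Z=\sum_PZ_P$. By linearity of expectation,

$$\mathbb EL'\le15L/M,\qquad\mathbb EZ\le5\delta L/M.\tag{9}$$

Let $k_i$ be the multiplicity of variable $i$ in $f'$. Its leaves in the rebuilt piece $P$ have total weight at most $m_{P,i}$. Its $k_i$ leaves in $f'$ therefore have total weight at most $k$. The function $w\mapsto w^{-5}$ is convex and decreasing, so

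$$\sum_ik_i\,(k_i/k)^5\le Z.\tag{10}$$

Partition the variables into the classes

$$W_0=\{i:k_i\le\eta k\},\qquad W_j=\{i:2^{j-1}\eta k<k_i\le2^j\eta k\}\quad(j\ge1).$$

The variables of $W_0$ occupy at most $L'$ leaves. By (10), those of $W_j$ occupy at most $Z(2^{j-1}\eta)^{-5}$ leaves.

**Step 4: closing the recursion.** Isolate each class in turn and apply the definition of $B$. A class occupying no leaf contributes zero. We obtain

$$I(f')\le Bk\Big[\eta (L')^\theta+\sum_{j\ge1}2^j\eta\,Z^\theta(2^{j-1}\eta)^{-5\theta}\Big]\le Bk\big[\eta (L')^\theta+4\eta^{-2}Z^\theta\big].$$

The second inequality uses $2\le5\theta\le3$ and $\sum_{j\ge1}2^j4^{1-j}=4$.

Take expectations, and use Jensen's inequality with (8) and (9):

$$\mathbb E\,I(f')\le Bk\,(L/M)^\theta\big[4\eta+4\eta^{-2}(5\delta)^{0.4}\big]\le8\eta\,Bk\,(L/M)^\theta .$$

By (1),

$$I(f)=\frac{\mathbb E\,I(f')}p\le8\eta C_1M^{1/2-\theta}\,BkL^\theta=\frac12BkL^\theta .$$

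Hence $B\le\max\{M,B/2\}$. Since $B$ is finite, $B\le M$, independently of $N$. $\square$

## C. Proofs of the Known Tools

*Proof of Lemma 2.2.* A constant function has influence zero, so we may eliminate all constant leaves. We show by induction that a read-once tree with mean $\mu$ satisfies

$$I\le L^{1/3}\big(4\mu(1-\mu)\big)^{2/3}.$$

This holds for a literal. By duality, it suffices to treat an AND of two trees on disjoint variables. There $\mu=\mu_1\mu_2$ and $I=\mu_2I_1+\mu_1I_2$.

Put $\psi(x)=(1-x)/\sqrt x$. The induction hypothesis and Hölder's inequality give

$$I\le(L_1+L_2)^{1/3}\Big(4\mu^{3/2}\big(\psi(\mu_1)+\psi(\mu_2)\big)\Big)^{2/3}.$$

The function $\psi(e^{-u})=2\sinh(u/2)$ is superadditive for $u\ge0$. Hence $\psi(\mu_1)+\psi(\mu_2)\le\psi(\mu)$. Finally, $\mu^{3/2}\psi(\mu)=\mu(1-\mu)$. $\square$

*Proof of Lemma 2.3.* Visit the gates from the bottom up. Remove a gate if more than $M$ literal leaves are still connected to it from below. These sets of leaves are disjoint, so at most $L/M$ gates are removed.

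Next, close the set of removed gates under lowest common ancestors. This at most doubles its size. The top node of every piece is the root or a child of a removed gate, so there are at most $4L/M+1\le5L/M$ pieces.

Each piece has at most $M$ literal leaves, because its top node survived the first pass. If a piece had two holes, the lowest common ancestor of the two removed gates would lie in the piece. This contradicts closure. $\square$

*Proof of Lemma 2.4.* The case $d=0$ is trivial, so let $d\ge1$. A tree of size at most $M$ has bounded-error quantum query complexity $O(\sqrt M)$ (Reichardt, 2011). The acceptance probability of a $T$-query quantum algorithm is a polynomial of degree at most $2T$ (Beals et al., 2001).

By error reduction, there is an absolute $c_1$ such that, for each integer $j\ge1$, some polynomial of degree at most $c_1j\sqrt M$ approximates $2g-1$ pointwise within $2^{-j}$. Parseval then gives

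$$\sum_{|S|>c_1j\sqrt M}\hat g(S)^2\le4^{-j}.$$

This also holds for $j=0$. Using $j^d/d!\le e^j$, we get

$$\sum_S\hat g(S)^2\binom{|S|}d\le\sum_{j\ge1}4^{1-j}\frac{(c_1j\sqrt M)^d}{d!}\le9(c_1\sqrt M)^d .$$

The expected sum of the squared level-$d$ coefficients of $g|_\rho$ is

$$\sum_S\hat g(S)^2\Pr[\text{exactly }d\text{ variables of }S\text{ are free}]\le9(c_1p\sqrt M)^d .$$

If $\deg(g|_\rho)=d$, that sum of squares is at least $4^{-d}$, by the first paragraph of the next proof. Markov's inequality gives $\Pr[\deg(g|_\rho)=d]\le(36c_1p\sqrt M)^d$.

Take $C_0=\max\{1,72c_1\}$. If $C_0p\sqrt M\ge1$, the lemma is trivial. Otherwise, sum the geometric series over all degrees at least $d$. $\square$

*Proof of Lemma 2.5.* Let $f$ have degree at most $d$. Its multilinear polynomial over $\{0,1\}^N$ has integer coefficients. Changing to $\pm1$ variables shows that every $\hat f(S)$ is an integer multiple of $2^{-d}$.

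Every variable on which $f$ depends therefore has influence at least $4^{-d}$. Since $I(f)\le d$, there are at most $d4^d$ such variables.

For $d=0$, the function is constant and has size 0. For $d\ge1$, the integers $2^d\hat f(S)$ have squares summing to $4^d$, so their absolute values sum to at most $4^d$. Thus $2f-1$ is the sign of a nowhere-zero sum of at most $4^d$ signed parities. Each parity involves at most $d$ variables, all of which $f$ depends on.

Such a parity has a tree of size $O(d^2)$, and majority has trees of polynomial size (Valiant, 1984). Composing them gives size $2^{O(d)}$. $\square$
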